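# Secure Multicast over the Gaussian MIMO Broadcast Channel: Capacity Results for Separated and Clustered Receivers, and Suboptimality of Gaussian Codes in Between

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian MIMO broadcast channel with $K$ receivers and an external eavesdropper, in which every subset of receivers may request a common confidential message. The eavesdropper need not be degraded with respect to any receiver. Our outer bound gives the receivers a second channel input, drawn from the eavesdropper's posterior distribution. We first treat an eavesdropper who hears every signal direction that the receivers hear, with equivalent noise covariance $\Gamma\succ I$. If a block-diagonal matrix lies between $\Gamma$ and $2\Gamma$, we obtain the exact high-SNR secrecy capacity region of all $2^K-1$ messages. Multicasting then brings no gain: it is optimal to send each receiver its own copy of each message. Under a corresponding saddle-point condition, we determine a face of the region at finite power. Next, for any number of sufficiently clustered and sufficiently strong single-antenna receivers, we show that one Gaussian beam achieves the common-message secrecy capacity, which is given by a generalized eigenvalue. Finally, we exhibit an open set of channels between these regimes, with two transmit antennas and two single-antenna receivers, on which codes with asymptotically Gaussian eavesdropper output fail to attain the high-SNR capacity region.

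## I. Introduction

A transmitter with several antennas can serve several users at once while hiding their data from an eavesdropper. Much confidential data, such as a group key, is wanted by more than one user. This paper asks what it costs to deliver a shared secret, and which codes do it best.

Wyner [1] introduced the wire-tap channel, and Csiszár and Körner [2] removed his degradedness assumption. The Gaussian multi-antenna case with one receiver was solved by Khisti and Wornell [3] and by Oggier and Hassibi [4]. Building on [5], Bagherikaram, Motahari and Khandani [6] and Ekrem and Ulukus [7] showed that secret dirty-paper coding (SDPC) with Gaussian codebooks is optimal for *independent* messages to several receivers. The authors of [6] also sought explicit formulas for single-antenna receivers and a multi-antenna eavesdropper, the MISOME case, particularly at high SNR.

Without secrecy, Gaussian codes remain optimal for two receivers when a common message is added [8]. With secrecy, the common message alone gives a compound wire-tap channel [9], whose capacity is unknown in general. Exact results cover eavesdroppers that are degraded or noisier relative to every receiver [9], [11], [12], parallel degraded subchannels [10], [11], and uncertainty sets with a worst element [13]. For two MIMO receivers and one eavesdropper, Ekrem and Ulukus [14] showed that dirty-paper coding achieves at least half of the capacity, and all of it in a special class. Secure degrees of freedom were studied in [15], [16].

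We obtain three results for non-degraded channels.

1. *Separated receivers.* If $I\prec\Gamma\preceq\Omega\preceq2\Gamma$ for a block-diagonal $\Omega$, the high-SNR region of all multicast messages is an explicit polytope, for any numbers of receivers and antennas (Theorem 2). Theorem 3 is a finite-power counterpart. It implies that, on an open set of channels and at all sufficiently large powers, the common-message capacity is exactly $1/K$ of the secrecy sum capacity.
2. *Clustered receivers.* For MISOME channels satisfying an explicit condition on the strength and spread of the channel vectors, the common-message capacity is the smallest single-user capacity over their convex hull (Theorem 4).
3. *Failure of Gaussian codes.* For two single-antenna receivers in an intermediate range of correlations, a periodic input of large power beats every code with asymptotically Gaussian eavesdropper output (Theorem 5).

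As an illustration, let the eavesdropper's gain matrix be the identity. Let two receivers have channel vectors of squared norm $a$ and inner product $\rho a$. For large $a$, the high-SNR common-message capacity is as follows.

| Correlation | Capacity | Scheme |
|---|---|---|
| $0\le\rho\le1/3$ | $\frac14\log\big(a^2(1-\rho^2)\big)$ | two private copies |
| $1/2<\rho<3/5$ | strictly above all Gaussian-output rates | a periodic input does better |
| $7/9<\rho\le1$ | $\frac12\log\big(a(1+\rho)/2\big)$ | one Gaussian beam |

The worst-receiver upper bound of [9] equals $\frac12\log a$ in all three rows.

Our converses start from a bound of the intrinsic-information type used in key agreement [17], [18], combined with Sato's choice of noise correlation [19] as in [3]. Auxiliary receivers are developed in [20], and conditionally independent copies are familiar from entropy inequalities and Bayesian inference [21], [22]. The step that we believe is new is to use a posterior copy of the *codeword* as the auxiliary receiver. The copy reveals nothing that the eavesdropper does not know. Yet, conditionally on it, her observation is exactly Gaussian, whatever the code. Our finite-power achievability adapts the least favorable noise argument of [23]. Non-Gaussian perturbations were used for other channels in [24], and alignment for compound wire-tap channels in [15].

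Section II gives the model. Sections III, IV and V prove the three results, and Section VI concludes.

## II. Preliminaries

The channel is
$$Y_k=H_kX+N_k,\quad k\in[K]=\{1,\dots,K\},\qquad Z=GX+N_Z,$$
with the following conventions.

- The input is $X\in\mathbb R^t$, receiver $k$ has $m_k$ antennas, and $m=\sum_km_k$. The gain matrices are fixed and known to everyone. Each noise vector is standard Gaussian and i.i.d. in time.
- $H$, $Y$ and $N_Y$ are obtained by stacking over the receivers. A subscript $T\subseteq[K]$ selects the corresponding subvector or principal submatrix. "Block diagonal" refers to the partition $m_1,\dots,m_K$.
- Every codeword satisfies $\frac1n\sum_ix_ix_i^{\mathsf T}\in\mathcal S$. Here $\mathcal S$ is either $\{S:0\preceq S\preceq S_0\}$ or $\{S\succeq0:\operatorname{tr}S\le P\}$. The converses use this constraint only on average.
- Bold letters denote blocks of $n$ symbols. Logarithms are natural, and $G^+$ is the pseudoinverse.

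For each nonempty $J\subseteq[K]$ there is an independent uniform message $M_J$ of rate $R_J$, wanted by all receivers in $J$. Write $M$ for the collection of messages. The *demand* of receiver $k$ is
$$r_k=\sum_{J\ni k}R_J .$$

**Definition 1.** A rate tuple is achievable if there are codes, with stochastic encoding, whose error probabilities vanish and for which $I(M;\mathbf Z)=o(n)$. The secrecy capacity region is the closure of the set of achievable tuples. The high-SNR region $\mathcal C_\infty$ is the closure of the union of these regions over all total powers $P$. The common-message capacity $C_0$ is the largest value of $R_{[K]}$ in the region.

Achievability depends only on the marginal channels. In a converse we may therefore give $(N_1,\dots,N_K,N_Z)$ any joint Gaussian law whose covariance $\Sigma\succ0$ has identity diagonal blocks. We call such a $\Sigma$ *admissible*, and write $\Sigma_{Y|Z}=\operatorname{Cov}(N_Y|N_Z)$.

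**Definition 2.** Suppose that the rows of $H$ lie in the row space of $G$, as they do when $G$ has full column rank. Set
$$A_0=HG^+,\qquad \Gamma=A_0A_0^{\mathsf T}=H(G^{\mathsf T}G)^+H^{\mathsf T}.$$
Every statement involving $\Gamma$ includes this row-space assumption.

The eavesdropper can form $\tilde Z=A_0Z=HX+A_0N_Z$, whose noise has covariance $\Gamma$. If $\Gamma\succ0$, the zero-forcing input $X=G^+A_0^{\mathsf T}\Gamma^{-1}V$ gives
$$Y=V+N_Y,\qquad Z=LV+N_Z,\qquad L=A_0^{\mathsf T}\Gamma^{-1}, \tag{1}$$
and $\tilde Z=V+A_0N_Z$ is a sufficient statistic for $V$.

We use the known achievability of SDPC in the following form.

**Lemma 1 (SDPC [6], [7]).** *Let $X\sim\mathcal N(0,S)$ with $S\in\mathcal S$. Let $V_0,\dots,V_K$ be linear functions of $X$ that together determine $HX$ and $GX$. If the rates*
$$R_{\{k\}}=I(V_k;Y_k|V_0,\dots,V_{k-1})-I(V_k;Z|V_0,\dots,V_{k-1})$$
*are nonnegative, they lie in the capacity region. The same holds for every ordering of the receivers.*

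These are the log-determinant rates of [6], [7], with the covariance of layer $k$ equal to $\operatorname{Cov}(X|V_0,\dots,V_{k-1})-\operatorname{Cov}(X|V_0,\dots,V_k)$.

**Lemma 2 (Replication).** *In an achievable tuple, private rate $R$ for each receiver in $J$ can be exchanged for rate $R$ of the message $M_J$. In particular, a tuple is achievable if its demands are achievable as private rates.*

*Proof.* In place of the private message of receiver $k\in J$, send $M_J+O_k$ modulo the size of the message set. The offsets $O_k$ are independent, uniform and public. The inputs $M'$ to the original encoder are then independent and uniform, so the average error probability is unchanged. Also $I(M;\mathbf Z|O)\le I(M,O;\mathbf Z)\le I(M';\mathbf Z)=o(n)$. By Markov's inequality, some fixed offsets give both reliability and secrecy. ∎

We also recall a fact about polymatroids [25]. Let $f$ be nondecreasing and submodular, with $f(\emptyset)=0$. Every $r\ge0$ with $\sum_{k\in T}r_k\le f(T)$ for all $T$ is dominated by a convex combination of the vectors of successive increments of $f$ along the $K!$ orderings.

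## III. The Capacity Region for Separated Receivers

### A. An Outer Bound by Resampling

**Lemma 3.** *Consider codes achieving a given tuple, an admissible $\Sigma$, and any $Q$ such that $(M,\mathbf X,\mathbf Y)\to\mathbf Z\to Q$ is a Markov chain. Then*
$$n\sum_kr_k\le\sum_kh(\mathbf Y_k|Q)-I(\mathbf Y;\mathbf Z|Q)-h(\mathbf Y|\mathbf X,\mathbf Z)+o(n). \tag{2}$$

*Proof.* Since $I(M;Q)\le I(M;\mathbf Z)=o(n)$, Fano's inequality gives $nr_k\le I(M;\mathbf Y_k|Q)+o(n)$. Summing and using subadditivity of entropy,
$$n\sum_kr_k\le\sum_kh(\mathbf Y_k|Q)-h(\mathbf Y|M,Q)+o(n).$$
Moreover,
$$\begin{aligned}
h(\mathbf Y|M,Q)&=h(\mathbf Y|M,\mathbf Z)+I(\mathbf Y;\mathbf Z|M,Q)\\
&\ge h(\mathbf Y|\mathbf X,\mathbf Z)+I(\mathbf Y;\mathbf Z|Q)-I(M;\mathbf Z|Q),
\end{aligned}$$
and $I(M;\mathbf Z|Q)\le I(M;\mathbf Z)=o(n)$. ∎

The next theorem makes a choice of $Q$ that depends on the code.

**Theorem 1.** *Let $\Sigma$ be admissible. Let $A$ and $\Delta\succ0$ be matrices such that*
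$$\Delta\preceq\Omega\preceq\Delta+AA^{\mathsf T}\quad\text{for some block-diagonal }\Omega. \tag{3}$$
*Put $\Lambda(S)=(H-AG)S(H-AG)^{\mathsf T}+\operatorname{Cov}(N_Y-AN_Z)$. Then every achievable tuple satisfies*
$$\sum_J|J|R_J=\sum_kr_k\le\max_{S\in\mathcal S}U(S),$$
*where*
$$U(S)=\frac12\log\frac{|\Delta|}{|\Sigma_{Y|Z}|}+\frac12\operatorname{tr}\big(\Delta^{-1}\Lambda(S)\big)-\frac m2 .$$

*Proof.* Let $B=A^+(\Omega-\Delta)(A^+)^{\mathsf T}$. By (3), we have $0\preceq B\preceq I$ and $\Delta+ABA^{\mathsf T}=\Omega$.

On a separate probability space, take a codeword $\mathbf X'$ with the law of $\mathbf X$. Take independent i.i.d. Gaussian sequences $\mathbf N'$ and $\mathbf N''$ with covariances $I-B$ and $B$. Set
$$\mathbf Q'=G\mathbf X'+\mathbf N',\qquad \mathbf Z'=\mathbf Q'+\mathbf N''.$$
Then $\mathbf Z'$ has the law of $\mathbf Z$. Generate $\mathbf Q$ from the actual $\mathbf Z$ through the kernel $P_{\mathbf Q'|\mathbf Z'}$. The Markov condition of Lemma 3 holds, and $(\mathbf Q,\mathbf Z)$ has the law of $(\mathbf Q',\mathbf Z')$. Hence
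$$P_{\mathbf Z|\mathbf Q=\mathbf q}=\prod_{i=1}^n\mathcal N(q_i,B). \tag{4}$$

Define the reference kernel $P^*_{\mathbf Y|\mathbf Z=\mathbf z}=\prod_i\mathcal N(Az_i,\Delta)$. Averaging it over (4) gives $P^*_{\mathbf Y|\mathbf Q=\mathbf q}=\prod_i\mathcal N(Aq_i,\Omega)$, which is a product over the receivers. Therefore
$$\begin{aligned}
\sum_kh(\mathbf Y_k|\mathbf Q)-h(\mathbf Y|\mathbf Q)
&\overset{(a)}\le\mathbb E\,D(P_{\mathbf Y|\mathbf Q}\|P^*_{\mathbf Y|\mathbf Q})\\
&\overset{(b)}\le\mathbb E\,D(P_{\mathbf Y|\mathbf Z}\|P^*_{\mathbf Y|\mathbf Z})\\
&=-\mathbb E\log p^*(\mathbf Y|\mathbf Z)-h(\mathbf Y|\mathbf Z).
\end{aligned}$$
Step (a) bounds each entropy $h(\mathbf Y_k|\mathbf Q)$ by a cross-entropy. Step (b) is joint convexity of divergence: both laws given $\mathbf Q$ are mixtures, with the same weights (4), of the corresponding laws given $\mathbf Z$.

Since $I(\mathbf Y;\mathbf Z|\mathbf Q)=h(\mathbf Y|\mathbf Q)-h(\mathbf Y|\mathbf Z)$, Lemma 3 yields
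$$n\sum_kr_k\le-\mathbb E\log p^*(\mathbf Y|\mathbf Z)-h(\mathbf Y|\mathbf X,\mathbf Z)+o(n)=nU(\bar S)+o(n),$$
where $\bar S=\frac1n\sum_i\mathbb E X_iX_i^{\mathsf T}\in\mathcal S$. ∎

### B. The High-SNR Region

**Theorem 2.** *Suppose that*
$$I\prec\Gamma\preceq\Omega\preceq2\Gamma\quad\text{for some block-diagonal }\Omega. \tag{5}$$
*Then $\mathcal C_\infty$ is the set of nonnegative tuples satisfying*
$$\sum_J|J\cap T|\,R_J\le\frac12\log|\Gamma_T|\qquad\text{for all nonempty }T\subseteq[K]. \tag{6}$$
*It is achieved by SDPC with replication.*

*Proof.* For the converse, let $\Sigma_0$ be the coupling with $\operatorname{Cov}(N_Y)=I$ and $\operatorname{Cov}(N_Y,N_Z)=\Gamma^{-1}A_0$. It is admissible because $\Sigma_{Y|Z}=I-\Gamma^{-1}\succ0$. Take $A=A_0$ and $\Delta=\Gamma-I$. Since $H=A_0G$,
$$\Lambda(S)=I-2I+\Gamma=\Delta\quad\text{for every }S.$$
Condition (3) holds with the block-diagonal matrix $\Omega-I$. At every power, Theorem 1 gives
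$$\sum_kr_k\le\frac12\log\frac{|\Gamma-I|}{|I-\Gamma^{-1}|}=\frac12\log|\Gamma| .$$
Condition (5) passes to principal submatrices. Applying the same argument to the receivers in $T$ proves (6), whose left side is $\sum_{k\in T}r_k$.

For achievability, use (1) with $V\sim\mathcal N(0,pI)$, and apply Lemma 1 with $V_0$ constant. If $T$ is an initial segment of the ordering, its rates sum to
$$\frac12\Big(\sum_{k\in T}m_k\Big)\log\frac{1+p}p+\frac12\log\Big|\big((p^{-1}I+\Gamma^{-1})^{-1}\big)_T\Big| .$$
As $p\to\infty$ this tends to $f(T)=\frac12\log|\Gamma_T|$. The function $f$ is submodular. Its increments are positive, because Schur complements of a matrix exceeding $I$ also exceed $I$. The polymatroid fact, time sharing and Lemma 2 complete the proof. This half used only $\Gamma\succ I$. ∎

**Remark 1.** Condition (5) is typical for large arrays. Let $H$ and $G$ have independent standard Gaussian entries. Fix $m$, and let $G$ have $n_e$ rows with $n_e/t\to c\in(1,2)$. Given $H$, the matrix $\Gamma^{-1}$ is Wishart with $n_e-t+m$ degrees of freedom and scale $(HH^{\mathsf T})^{-1}$. Thus $\Gamma\to(c-1)^{-1}I$ in probability, and (5) holds with probability tending to one.

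**Remark 2.** For two single-antenna receivers with $\Gamma\succ I$, let
$$\rho=|\Gamma_{12}|/\sqrt{\Gamma_{11}\Gamma_{22}}. \tag{7}$$
If $\rho\le1/3$, then (5) holds with $\Omega=(1+\rho)\operatorname{diag}(\Gamma_{11},\Gamma_{22})$. With private messages only, one corner of (6) is
$$\Big(\tfrac12\log\Gamma_{11},\ \tfrac12\log(\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11})\Big).$$
In the arXiv version of [6], Corollary 2 gives $\frac12\log(\Gamma_{11}\Gamma_{22}/\Gamma_{12}^2)$ for the second coordinate. That value exceeds the single-user bound when $\Gamma_{12}^2<\Gamma_{11}$, so it needs correction. We use only the SDPC achievability result from [6].

### C. Finite Power

Let $F$ be the matrix obtained by stacking $H$ on $G$. For $X\sim\mathcal N(0,S)$ and admissible $\Sigma$, put
$$\psi(S,\Sigma)=I(X;Y|Z)=\frac12\log\frac{|\Sigma+FSF^{\mathsf T}|}{|\Sigma|}-\frac12\log|I+GSG^{\mathsf T}| .$$
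This function is concave in $S$ and convex in $\Sigma$ [3], [26]. A *saddle point* is a pair in which $S$ maximizes $\psi(\cdot,\Sigma)$ over $\mathcal S$ and $\Sigma$ minimizes $\psi(S,\cdot)$ over admissible matrices. At a saddle point, differentiation in the off-diagonal blocks of $\Sigma$ shows that
$$\Phi:=\Sigma^{-1}-(\Sigma+FSF^{\mathsf T})^{-1}=\operatorname{diag}(\Phi_1,\dots,\Phi_K,\Phi_Z)\succeq0. \tag{8}$$

**Theorem 3.** *Let $(S,\Sigma)$ be a saddle point. For the corresponding Gaussian input, write $\mathbb E[Y|Z]=AZ$ and $\Delta=\operatorname{Cov}(Y|Z)$, and suppose that (3) holds. Let $f(T)=\frac12\log|I+\Phi_T\Delta_T|$. Then:*

1. *Every nonnegative tuple with $\sum_J|J\cap T|R_J\le f(T)$ for all $T$ lies in the capacity region.*
2. *Every tuple in the capacity region satisfies $\sum_J|J|R_J\le f([K])=\psi(S,\Sigma)$.*

*In particular, $\psi(S,\Sigma)$ is the secrecy sum capacity. If $f(T)/|T|\ge f([K])/K$ for all nonempty $T$, then $C_0=\psi(S,\Sigma)/K$.*

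*Proof.* Let $O=(Y,Z)$ and $C=\Sigma+FSF^{\mathsf T}$. Let $V=\Sigma^{-1}FX$, with blocks $V_1,\dots,V_K,V_Z$. Direct calculation gives
$$\mathbb E[V|O]=\Sigma^{-1}(C-\Sigma)C^{-1}O=\Phi O,\qquad\operatorname{Cov}(V|O)=\Phi .$$
By (8), $V_k=\Phi_kY_k+E_k$ and $V_Z=\Phi_ZZ+E_Z$, where the errors are mutually independent and independent of $O$. Hence $f(T)=I(V_T;Y|Z)$. Since $V$ determines $FX$, we have $f([K])=\psi(S,\Sigma)$.

Apply Lemma 1 with $V_0=V_Z$. If the receivers in $T$ precede $k$, then receiver $k$ obtains
$$\begin{aligned}
I(V_k;Y_k|V_T,V_Z)-I(V_k;Z|V_T,V_Z)&=I(V_k;O|V_T,V_Z)-I(V_k;Z|V_T,V_Z)\\
&=I(V_k;Y|Z,V_T)\\
&=f(T\cup\{k\})-f(T).
\end{aligned}$$
This increment is nonnegative. It is nonincreasing in $T$, because $V_k$ depends on the other variables only through $Y_k$. The polymatroid fact and Lemma 2 prove part 1.

For part 2, use Theorem 1 with this $A$ and $\Delta$. We have $\Lambda(S)=\Delta$, so $U(S)=\psi(S,\Sigma)$. Along the segment from $S$ to any $S'\in\mathcal S$, the initial derivative of the Schur complement $\operatorname{Cov}(Y|Z)$ is $\Lambda(S')-\Lambda(S)$. The initial derivative of $\psi$ is therefore $U(S')-U(S)$. Optimality of $S$ makes this nonpositive, so $\max U=\psi(S,\Sigma)$. ∎

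**Example.** Take single-antenna receivers with $H=I$, $G=\Gamma^{-1/2}$ and $\Gamma\succ I$, under the constraint $S\preceq PI$. Choose $S=PI$ and the coupling $\Sigma_0$. Then $Z$ equals $GY$ plus independent noise, and $\Phi=\operatorname{diag}(\frac P{1+P}I,0)$. As $\psi$ is nondecreasing in $S$, this is a saddle point. Here
$$\Delta=(1+P)I-(1+P)^2(\Gamma+PI)^{-1},\qquad AA^{\mathsf T}=(1+P)^2\Gamma(\Gamma+PI)^{-2}.$$
A multiple of $I$ satisfies (3) whenever the extreme eigenvalues of $\Gamma$ obey $\gamma_{\max}\le2\gamma_{\min}+\gamma_{\min}^2/P$. Suppose also that $\Gamma$ is invariant under a transitive group of permutations. Averaging a vertex over the group gives equal demands, so
$$C_0=\frac1{2K}\log\big|(1+P)\Gamma(\Gamma+PI)^{-1}\big| .$$
If $\gamma_{\max}\le2\gamma_{\min}$, this formula holds at every power.

For general gain matrices, the hypothesis of Theorem 3 follows from the strict form of (5) once the power is large.

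**Corollary 1.** *Suppose that $I\prec\Gamma\prec\Omega\prec2\Gamma$ for a block-diagonal $\Omega$. Then Theorem 3 applies at every sufficiently large total power $P$, and $f(T)\to\frac12\log|\Gamma_T|$ as $P\to\infty$. If also $|\Gamma_T|^{1/|T|}>|\Gamma|^{1/K}$ for all nonempty $T\ne[K]$, then at every sufficiently large $P$ the capacity $C_0$ is exactly $1/K$ of the secrecy sum capacity.*

*Proof.* Let $\mathcal U$ be a compact convex neighborhood of $\Sigma_0$ among admissible matrices. By the minimax theorem, $\psi$ has a saddle point $(S_P,\Sigma_P)$ on $\mathcal S\times\mathcal U$.

Let $S'_P$ be the covariance of the input (1) with $V\sim\mathcal N(0,pI)$ and total power $P$. Write $\Sigma_Y=\operatorname{Cov}(N_Y)$ and $\Sigma_{ZY}=\operatorname{Cov}(N_Z,N_Y)$. Then
$$\psi(S_P',\Sigma)=\frac12\log\frac{|I+p\mathcal J(\Sigma)|}{|I+p\Gamma^{-1}|}\longrightarrow\frac12\log|\Gamma|+\frac12\log|\mathcal J(\Sigma)|$$
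uniformly on $\mathcal U$, where
$$\mathcal J(\Sigma)=\Sigma_Y^{-1}+(L-\Sigma_{ZY}\Sigma_Y^{-1})^{\mathsf T}\operatorname{Cov}(N_Z|N_Y)^{-1}(L-\Sigma_{ZY}\Sigma_Y^{-1}).$$
By Fischer's inequality, $|\mathcal J(\Sigma)|\ge1/|\Sigma_Y|\ge1$. Equality throughout forces $\Sigma_Y=I$ and $\Sigma_{ZY}=L$, that is, $\Sigma=\Sigma_0$. On the other hand,
$$\psi(S_P',\Sigma_P)\le\psi(S_P,\Sigma_P)\le\psi(S_P,\Sigma_0)\le\tfrac12\log|\Gamma| ,$$
where the last step uses $\operatorname{Cov}(Y|Z)\preceq\operatorname{Cov}(Y-A_0Z)$. Hence $\Sigma_P\to\Sigma_0$, and the saddle value tends to $\frac12\log|\Gamma|$. For large $P$, the matrix $\Sigma_P$ is interior to $\mathcal U$, so by convexity it is a global minimizer.

Convergence of the value gives $|\Delta|\to|\Gamma-I|$. We also have
$$\Delta+(A-A_0)\operatorname{Cov}(Z)(A-A_0)^{\mathsf T}=\operatorname{Cov}(N_Y-A_0N_Z)\to\Gamma-I,$$
with $\operatorname{Cov}(Z)\succeq I$. Thus $\Delta\to\Gamma-I$ and $A\to A_0$. Condition (3) therefore holds with $\Omega-I$ for large $P$.

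Finally, $\operatorname{diag}(\Phi_{[K]},0)\preceq\Sigma_P^{-1}$ implies $\Phi_{[K]}\preceq\Sigma_Y^{-1}$, and $\Sigma_Y\to I$. Together with $|I+\Phi_{[K]}\Delta|\to|\Gamma|$, this forces $\Phi_{[K]}\to I$. The remaining claims follow. ∎

## IV. The MISOME Channel with Clustered Receivers

Now let $Y_k=h_k^{\mathsf T}X+N_k$, under a total power constraint $P$. The signs of the $h_k$ may be chosen freely. Define
$$\lambda(h)=\lambda_{\max}\big(I+Phh^{\mathsf T},\,I+PG^{\mathsf T}G\big),$$
the largest generalized eigenvalue. The secrecy capacity for a single receiver $h$ is $\frac12[\log\lambda(h)]^+$ [3]. Assume that all differences $h_j-h_k$ lie in the row space of $G$, and set
$$\lambda_*=\min_{h\in\operatorname{conv}\{h_1,\dots,h_K\}}\lambda(h),\qquad d^2=\max_{j,k}\,(h_j-h_k)^{\mathsf T}(G^{\mathsf T}G)^+(h_j-h_k).$$

**Theorem 4.** *If $\lambda_*\ge\max\{8,1+4d^2\}$, then*
$$C_0=\tfrac12\log\lambda_* ,$$
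*and a scalar Gaussian wire-tap code on one beam is optimal. If the minimum defining $\lambda_*$ is attained at the midpoint of two of the $h_k$, it suffices that $\lambda_*\ge\max\{4,1+2d^2\}$.*

The constants do not depend on the numbers of receivers or antennas.

*Proof.* Write $\lambda=\lambda_*$, and let $\bar h=\sum_k\mu_kh_k$ be a minimizing convex combination.

1) *Achievability.* Let $B=(\lambda-1)I+\lambda PG^{\mathsf T}G\succ0$. We have $\lambda(h)<\lambda$ if and only if $Ph^{\mathsf T}B^{-1}h<1$, and likewise for equality. So $\bar h$ minimizes $h^{\mathsf T}B^{-1}h$ over the convex hull.

The unit vector $u$ along $B^{-1}\bar h$ is a generalized eigenvector for $\lambda$. Put $\alpha=\bar h^{\mathsf T}u>0$ and $\beta=\|Gu\|$. First-order optimality gives $h_k^{\mathsf T}u\ge\alpha$, with equality when $\mu_k>0$. A Gaussian wire-tap code of power $P$ along $u$ therefore delivers to every receiver the rate
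$$\frac12\log\frac{1+P\alpha^2}{1+P\beta^2}=\frac12\log\lambda .$$

2) *Side information.* For the converse, keep only the receivers with $\mu_k>0$. Let $e=Gu/\beta$, with $e=0$ if $\beta=0$. Put $\sigma=\beta/\alpha$ and $\nu=1-\sigma^2$. Since $1<\lambda\le\alpha^2/\beta^2$, we have $\lambda\nu\ge\lambda-1>0$. Couple the noises by
$$N_k=\sigma e^{\mathsf T}N_Z+N_k',$$
where the $N'_k$ are independent $\mathcal N(0,\nu)$ variables, independent of $N_Z$.

Draw $\mathbf X'$ from the posterior $P_{\mathbf X|\mathbf Z}$, independently of everything else given $\mathbf Z$. Let $Q=(e^{\mathsf T}\mathbf Z,\mathbf X')$. Given $(\mathbf X,Q)$, the outputs $\mathbf Y_k$ are independent, each with white Gaussian noise of variance $\nu$. For an achievable common rate $R$, secrecy and Fano's inequality give
$$nR\le\sum_k\mu_k\big[I(\mathbf X;\mathbf Y_k|Q)-I(\mathbf X;\mathbf Y_k|M,Q)\big]+o(n). \tag{9}$$
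We bound both terms using
$$\delta_{jk}=\tfrac1n\mathbb E\|(h_j-h_k)^{\mathsf T}(\mathbf X-\mathbf X')\|^2,\qquad\delta=\sum_{j,k}\mu_j\mu_k\delta_{jk}.$$

3) *The first term.* The eigenvector equation reads $\bar h-\sigma\lambda G^{\mathsf T}e=(\lambda-1)u/(P\alpha)$. Hence
$$Y_k-\sigma\lambda e^{\mathsf T}Z-(h_k-\bar h)^{\mathsf T}X'=\Xi+(h_k-\bar h)^{\mathsf T}(X-X')+N'_k, \tag{10}$$
where $\Xi=(\lambda-1)\big(u^{\mathsf T}X/(P\alpha)-\sigma e^{\mathsf T}N_Z\big)$. The average power of $\Xi$ is at most
$$(\lambda-1)^2\frac{1+P\beta^2}{P\alpha^2}=(\lambda-1)\nu .$$
Average the power of (10) with weights $\mu_k$. The cross terms with $\Xi$ cancel because $\sum_k\mu_k(h_k-\bar h)=0$, so the average is at most $\lambda\nu+\delta/2$. The terms subtracted from $Y_k$ in (10) are functions of $Q$. By the maximum entropy bound and Jensen's inequality,
$$\sum_k\mu_kI(\mathbf X;\mathbf Y_k|Q)\le\frac n2\log\Big(\lambda+\frac\delta{2\nu}\Big)\le\frac n2\log\lambda+\frac{n\delta}{4\lambda\nu}. \tag{11}$$

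4) *The second term.* Fix $j,k$ with $h_j\ne h_k$. Write $h_j-h_k=G^{\mathsf T}b$ with $\|b\|\le d$. Then $b\perp e$, because $(h_j-h_k)^{\mathsf T}u=0$. Put
$$\mathbf U=b^{\mathsf T}G\mathbf X,\qquad\mathbf U'=b^{\mathsf T}G\mathbf X',\qquad\mathbf Z_b=b^{\mathsf T}\mathbf Z.$$
Let $\mathbf Z_\perp$ be the projection of $\mathbf Z$ orthogonal to $b$, and let $C=(M,\mathbf Z_\perp)$. Let $\tilde{\mathbf U}$ be $\mathbf U$ plus fresh white Gaussian noise of variance $\|b\|^2$.

The difference $\mathbf Y_j-\mathbf Y_k$ is $\mathbf U$ plus noise of variance $2\nu$, independent of $(M,\mathbf X,\mathbf Z,\mathbf X')$. Thus
$$\begin{aligned}
I(\mathbf X;\mathbf Y_j|M,Q)+I(\mathbf X;\mathbf Y_k|M,Q)
&\overset{(a)}\ge I(\mathbf X;\mathbf Y_j-\mathbf Y_k|M,Q)\\
&\overset{(b)}\ge I(\mathbf X;\mathbf Y_j-\mathbf Y_k|C,\mathbf X')\\
&\overset{(c)}\ge\min\Big\{1,\frac{\|b\|^2}{2\nu}\Big\}\,I(\mathbf X;\tilde{\mathbf U}|C,\mathbf X').
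\end{aligned}\tag{12}$$
Step (a) uses conditional independence of the two outputs. Step (b) holds because $(C,\mathbf X')$ determines $(M,Q)$ and is independent of the noise in $\mathbf Y_j-\mathbf Y_k$. Step (c) holds because mutual information in Gaussian noise is nondecreasing and concave in the SNR [27].

The triples $(C,\mathbf X,\tilde{\mathbf U})$ and $(C,\mathbf X,\mathbf Z_b)$ have the same law. Given $C$, both $\mathbf X'\to\mathbf X\to\tilde{\mathbf U}$ and $\mathbf X\to\mathbf Z_b\to\mathbf X'$ are Markov chains. Therefore
$$\begin{aligned}
I(\mathbf X;\tilde{\mathbf U}|C,\mathbf X')&=I(\mathbf X;\tilde{\mathbf U}|C)-I(\mathbf X';\tilde{\mathbf U}|C)\\
&\ge I(\mathbf X;\mathbf Z_b|C)-I(\mathbf X';\mathbf X|C)\\
&=I(\mathbf X;\mathbf Z_b|C,\mathbf X')\\
&\ge h(\mathbf Z_b|\mathbf Z_\perp,\mathbf X')-I(M;\mathbf Z)-h\big(\mathbf Z_b-\tfrac12(\mathbf U+\mathbf U')\big).
\end{aligned}$$
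Since $(\mathbf X',\mathbf Z)$ has the law of $(\mathbf X,\mathbf Z)$, the first entropy equals $\frac n2\log(2\pi e\|b\|^2)$, where $2\pi e$ is the usual constant. For the same reason, the parallelogram identity gives
$$\tfrac1n\mathbb E\big\|\mathbf Z_b-\tfrac12(\mathbf U+\mathbf U')\big\|^2=\|b\|^2-\delta_{jk}/4 .$$
It follows that
$$I(\mathbf X;\tilde{\mathbf U}|C,\mathbf X')\ge-\frac n2\log\Big(1-\frac{\delta_{jk}}{4\|b\|^2}\Big)-o(n)\ge\frac{n\delta_{jk}}{8\|b\|^2}-o(n).$$

With $\kappa=\max\{d^2,2\nu\}$, the left side of (12) is thus at least $n\delta_{jk}/(8\kappa)-o(n)$. This is trivially true when $h_j=h_k$. Summing with weights $\mu_j\mu_k/2$ gives
$$\sum_k\mu_kI(\mathbf X;\mathbf Y_k|M,Q)\ge\frac{n\delta}{16\kappa}-o(n). \tag{13}$$

5) *Conclusion.* The hypothesis and $\lambda\nu\ge\lambda-1$ imply $\lambda\nu\ge4\kappa$. Substituting (11) and (13) into (9) gives $R\le\frac12\log\lambda$.

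In the midpoint case, say $\mu_1=\mu_2=\frac12$, we have $\delta=\delta_{12}/2$. The bound for the single pair $(1,2)$ then gives (13) with $8$ in place of $16$. So $\lambda\nu\ge2\kappa$ suffices. ∎

## V. Suboptimality of Gaussian Codes

Both optimal schemes found above are Gaussian. We now show that Gaussian schemes cannot cover the channels in between. To avoid restricting the comparison to one construction, we define the competing class by its output statistics.

**Definition 3.** A sequence of codes has *Gaussian output* if the encoder generates a finite-valued variable $\Theta$, independent of the channel noise, such that
$$I(M;\mathbf Z,\Theta)=o(n),\qquad\mathbb E\,D(P_{\mathbf Z|\Theta}\|\mathsf G_\Theta)=o(n)$$
for some Gaussian laws $\mathsf G_\theta$ on the whole block.

The laws $\mathsf G_\theta$ may have arbitrary correlations across antennas and time. The variable $\Theta$ allows time sharing and public layers. Gaussian random codes that obtain secrecy by making $\mathbf Z$ look Gaussian for each message are of this type, whether they use superposition, dirty-paper coding or artificial noise.

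For $K=2$, write $R_0,R_1,R_2$ for the common and private rates. The polytope (6) becomes
$$R_0+R_k\le\tfrac12\log\Gamma_{kk}\quad(k=1,2),\qquad2R_0+R_1+R_2\le\tfrac12\log|\Gamma|. \tag{14}$$

**Theorem 5.** *Consider two single-antenna receivers with $\Gamma\succ I$, and let $\rho$ be given by (7).*

1. *If $|\Gamma_{12}|\le\frac35\sqrt{(\Gamma_{11}-1)(\Gamma_{22}-1)}$, then every tuple achieved with Gaussian output, at any power, satisfies (14).*
2. *If $\rho>1/2$, then at some finite power there is an achievable tuple with $2R_0+R_1+R_2>\frac12\log|\Gamma|$. If also $\Gamma_{11}=\Gamma_{22}$, then $C_0>\frac14\log|\Gamma|$ at that power.*

Both hypotheses hold on a nonempty open set of channels. An example is $t=2$, $G=I$, $\|h_1\|^2=\|h_2\|^2=100$ and $h_1^{\mathsf T}h_2=55$. In this example, Gaussian-output codes are strictly suboptimal even for the common message alone.

*Proof of part 1.* The individual bounds are the one-receiver case of Theorem 2.

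Under the coupling $\Sigma_0$, we have $\tilde Z=Y+N'$, where $N'\sim\mathcal N(0,\Gamma-I)$ is independent of $(X,N_Y)$. The proof of Lemma 3 applies with $(\tilde{\mathbf Z},\Theta)$ in place of $\mathbf Z$. Also
$$h(\mathbf N')-h(\mathbf Y|\mathbf X,\tilde{\mathbf Z},\Theta)=\tfrac n2\log|\Gamma| .$$
It therefore suffices to construct $Q$ from $(\tilde{\mathbf Z},\Theta)$, containing $\Theta$, such that
$$h(\mathbf Y_1|Q)+h(\mathbf Y_2|Q)-I(\mathbf Y;\tilde{\mathbf Z}|Q)\le h(\mathbf N')+o(n). \tag{15}$$

Inequality (15) is unchanged by rescaling either coordinate of $Y$ and $\tilde Z$. So assume that $N'$ has unit variances and correlation $\rho'\in[0,3/5]$. Let $\mathbf Y_\pm=(\mathbf Y_1\pm\mathbf Y_2)/\sqrt2$, and define $\tilde{\mathbf Z}_\pm$ similarly. The noises in these two directions are independent, with variances $\gamma_\pm=1\pm\rho'$. Note that $\gamma_-\le\gamma_+\le4\gamma_-$.

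Condition on a value of $\Theta$, and first suppose that $\mathbf Y$ is Gaussian. Diagonalize $\operatorname{Cov}(\mathbf Y_-|\tilde{\mathbf Z}_+)$, with eigenvalues $s_1,\dots,s_n>0$. Observing $\tilde{\mathbf Z}_-$ as well reduces $s_i$ to $k_i=s_i\gamma_-/(s_i+\gamma_-)$.

Let $Q$ contain $\tilde{\mathbf Z}_+$. For each $i$ with $s_i>\gamma_+$, let it also contain the $i$th coordinate of $\tilde{\mathbf Z}_-$ plus independent Gaussian noise, chosen to make the conditional variance equal to $\gamma_+$. The resulting conditional variances are $q_i=\min\{s_i,\gamma_+\}$. Then
$$\operatorname{Cov}(\mathbf Y_1|Q)+\operatorname{Cov}(\mathbf Y_2|Q)=\operatorname{Cov}(\mathbf Y_+|Q)+\operatorname{Cov}(\mathbf Y_-|Q)\preceq\gamma_+I+\operatorname{diag}(q_i),$$
and $I(\mathbf Y;\tilde{\mathbf Z}|Q)=\frac12\sum_i\log(q_i/k_i)$. By concavity of the log-determinant, the left side of (15) is at most
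$$n\log(2\pi e)+\frac12\sum_i\log\frac{(\gamma_++q_i)^2k_i}{4q_i}.$$
Each fraction is at most $\gamma_+\gamma_-$. For $s_i\ge\gamma_+$, this follows from $k_i\le\gamma_-$. For $s_i<\gamma_+$, it is equivalent to $(\gamma_+-s_i)^2\le4\gamma_+\gamma_-$, which follows from $\gamma_+\le4\gamma_-$. This proves (15) in the Gaussian case.

In general, for each value of $\Theta$, use the map to $Q$ constructed for the Gaussian vector with the same conditional mean and covariance as $\mathbf Y$. The entropies $h(\mathbf Y_k|Q)$ and the information $I(\mathbf Y;Q|\Theta)$ are at most their Gaussian values.

The information $I(\mathbf Y;\tilde{\mathbf Z}|\Theta)$ falls short of its Gaussian value by the average divergence of $P_{\tilde{\mathbf Z}|\Theta}$ from the moment-matched Gaussian. That Gaussian is the closest one in divergence, so the shortfall is $o(n)$ by Definition 3 and data processing. Since
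$$I(\mathbf Y;\tilde{\mathbf Z}|Q)=I(\mathbf Y;\tilde{\mathbf Z}|\Theta)-I(\mathbf Y;Q|\Theta),$$
inequality (15) follows. ∎

For part 2 we need a superposition bound, which is proved in Appendix A.

**Lemma 4.** *In the channel (1) with two single-antenna receivers, let $V_1,V_2$ be bounded and conditionally independent given $W$. A triple $(R_0,R_1,R_2)$ is achievable at finite power if there are $L_0,L_1,L_2\ge0$ such that, for $k=1,2$,*
$$R_k+L_k<I(V_k;Y_k|W),\qquad R_0+L_0+R_k+L_k<I(V_k;Y_k),$$
$$L_0>I(W;Z),\qquad L_0+L_k>I(W,V_k;Z),\qquad L_0+L_1+L_2>I(W,V_1,V_2;Z).$$

*Proof of part 2.* Changing the sign of one receiver if necessary, assume that $\Gamma_{12}>0$.

1) *The input.* Fix $\xi>0$ and a positive integer $\ell$, and put $\xi_k=\xi/\sqrt{\Gamma_{kk}}$. Let $W$ be uniform on $[0,2\pi)$. Given $W=w$, let $V_1,V_2$ be independent, with $V_k$ having density proportional to
$$1+\cos(\xi_kv-w),\qquad0\le v<2\pi\ell/\xi_k .$$
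Each $V_k$ is marginally uniform. We first let $\ell\to\infty$ and then take $\xi$ large.

Let $O$ be $V$, or one coordinate of $V$, plus nondegenerate Gaussian noise. Its phases are $\xi_kO_k\bmod2\pi$. Let $\mathrm{vol}$ be the area or length of the corresponding input support. Appendix B shows that, as $\ell\to\infty$,
$$h(O)=\log\mathrm{vol}-D(\text{law of the phases}\,\|\,\text{uniform})+o(1), \tag{16}$$
and that the same holds conditionally on $W$.

2) *The eavesdropper's phases.* Given $W=w$, the phases $(\phi_1,\phi_2)$ of $\tilde Z$ have the following density relative to the uniform law:
$$\begin{aligned}
1&+\eta\cos(\phi_1-\phi_2)+e^{-\xi^2/2}\big[\cos(\phi_1-w)+\cos(\phi_2-w)\big]\\
&+\tfrac12e^{-(1+\rho)\xi^2}\cos(\phi_1+\phi_2-2w),
\end{aligned}$$
where $\eta=\frac12e^{-(1-\rho)\xi^2}$. This follows by expanding the product of the two input densities and multiplying each Fourier mode by the characteristic function of the noise. Averaging over $w$ leaves $1+\eta\cos(\phi_1-\phi_2)$.

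Let $D_1$ and $D_0$ be the conditional and unconditional divergences from the uniform law. Because $\rho>1/2$, every term involving $w$ is uniformly $o(\eta)$ as $\xi\to\infty$. For $g$ of mean zero,
$$\int(1+g)\log(1+g)=\tfrac12\big(1+O(\|g\|_\infty)\big)\int g^2 .$$
Hence both $D_0$ and $D_1$ equal $\frac14\eta^2(1+o(1))$. In particular,
$$2D_0-D_1>0\quad\text{for all large }\xi. \tag{17}$$

3) *The rates.* Let $\tau=I(W;Y_1)+I(W;Y_2)+I(W;Z)$, and set
$$L_0=I(W;Z),\qquad L_k=\tfrac12\big[I(V_k;Z|W)+I(V_k;Z|W,V_{3-k})\big],$$
$$R_0=\tau-L_0,\qquad R_k=I(V_k;Y_k)-\tau-L_k .$$
Conditional independence gives $I(V_k;Z|W)\le L_k\le I(V_k;Z|W,V_{3-k})$. Also $L_1+L_2=I(V;Z|W)$. Thus all inequalities of Lemma 4 hold in non-strict form.

We check that the rates are positive. First, $R_0>0$ because $Y_k$ depends on $W$. Next, put $g_k=1/(\Gamma^{-1})_{kk}>1$. Given $V_{3-k}$, the eavesdropper sees $V_k$ in noise of variance $g_k$. Hence $L_k\le I(V_k;V_k+\sqrt{g_k}N)$ with $N$ standard Gaussian. By (16),
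$$\liminf_{\ell\to\infty}\big[I(V_k;Y_k)-L_k\big]\ge\tfrac12\log g_k>0 .$$
Again by (16), $\lim_{\ell\to\infty}\tau$ tends to zero as $\xi\to\infty$, since all conditional phase densities converge uniformly to one. So $R_1,R_2>0$ for large $\xi$ and then large $\ell$. Slightly raising the $L_i$ and lowering the $R_i$ makes all the inequalities strict.

4) *The gain.* Using (16) once more,
$$\begin{aligned}
2R_0+R_1+R_2&=\sum_kI(V_k;Y_k)-2I(W;Z)-I(V;Z|W)\\
&=\tfrac12\log|\Gamma|+h(Y_1)+h(Y_2)-2h(\tilde Z)+h(\tilde Z|W)\\
&\longrightarrow\tfrac12\log|\Gamma|+2D_0-D_1\qquad(\ell\to\infty).
\end{aligned}$$
By (17), some finite $\xi$ and $\ell$ give a strict violation of (14). The input is bounded, so its power is finite. If $\Gamma_{11}=\Gamma_{22}$, then $R_1=R_2$, and Lemma 2 gives the common rate $R_0+R_1>\frac14\log|\Gamma|$. ∎

**Remark 3.** The two inputs are periodic patterns with a common random shift. When $\rho>1/2$, the eavesdropper sees the difference of their phases much better than either phase, and that difference is independent of the shift. The gain established here is small, and we have not optimized it.

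## VI. Conclusion

Resampling the codeword from the eavesdropper's posterior gives tight converses for secure multicast over non-degraded Gaussian channels. Under the separation condition (5), the high-SNR region of all multicast messages is the polytope (6), and a shared secret costs exactly as much as separate copies. Under the saddle-point condition of Theorem 3, the same is true on a face of the finite-power region. For clustered MISOME receivers satisfying Theorem 4, one beam is optimal and the capacity is a generalized eigenvalue expression. Between these regimes there are channels on which Gaussian-output codes are strictly suboptimal. Thus the Gaussian optimality known for independent confidential messages [6], [7], and for a common message without secrecy [8], does not extend to their combination.

We have not determined the capacity in the intermediate regime, nor the whole region at finite power. For two single-antenna receivers with $\Gamma\succ I$, replication is optimal at high SNR when $\rho\le1/3$ and suboptimal when $\rho>1/2$. The best constant that could replace $2$ in (5) therefore lies in $[2,3]$. Its value remains open.

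## Appendix

### A. Equivocation Calculation: Proof of Lemma 4

Let the messages $m_i$ and the randomization indices $l_i$ have rates $R_i$ and $L_i$. Generate codewords $\mathbf W(m_0,l_0)$ i.i.d. from $P_W$. For each of them, generate $\mathbf V_k(m_0,l_0,m_k,l_k)$ conditionally i.i.d. from $P_{V_k|W}$, independently for $k=1,2$. The encoder chooses $(l_0,l_1,l_2)$ uniformly and transmits through (1).

Receiver $k$ decodes $(m_0,l_0,m_k,l_k)$. The first two inequalities of the lemma are the standard conditions for reliable superposition decoding, since $I(W,V_k;Y_k)=I(V_k;Y_k)$.

For secrecy we use the divergence calculation of [28]. Given the messages and the codebook, the density of $\mathbf Z$ is an average over $(l_0,l_1,l_2)$. Condition on the transmitted codewords and on $\mathbf Z$, and apply Jensen's inequality to the other codewords. Grouping the index triples by the codewords they share with the transmitted triple gives
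$$\mathbb E\,D(P_{\mathbf Z|M}\|P_Z^{\,n})\le\mathbb E\log\Big(1+\sum_{i=1}^4e^{\zeta_i}\Big).$$
With $\imath$ denoting information density, the four variables $\zeta_i$ are
$$\imath(\mathbf W;\mathbf Z)-nL_0,\qquad\imath(\mathbf W,\mathbf V_k;\mathbf Z)-n(L_0+L_k)\quad(k=1,2),$$
$$\imath(\mathbf W,\mathbf V_1,\mathbf V_2;\mathbf Z)-n(L_0+L_1+L_2).$$
The term $1$ accounts for the triples with a different $l_0$.

Each $\zeta_i$ is a sum of $n$ i.i.d. integrable variables with negative mean. By the law of large numbers in $L^1$, the bound is at most $\log5+\sum_i\mathbb E\max\{\zeta_i,0\}=o(n)$. For each codebook, the divergence averaged over $M$ bounds $I(M;\mathbf Z)$ from above. Hence some sequence of codebooks is both reliable and secret. ∎

### B. Proof of (16)

Divide the $k$th axis into cells of length $2\pi/\xi_k$. The cell indices $c_k$ of the inputs are independent and uniform on $\{0,\dots,\ell-1\}$. They are also independent of $W$, the input phases and the noise. The cell index of $O_k$ is $c_k+c_k'$, where $c'_k$ depends only on the input phase and the noise. The second moment of $c_k'$ is finite and does not depend on $\ell$.

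Given the output phases, with or without $W$, the entropy of the output cell indices is at least $\log\ell$ per coordinate. This follows by conditioning further on the $c'_k$.

For an upper bound, use the cross-entropy with the distribution on the integers proportional to $\exp(-\operatorname{dist}(j,[0,\ell-1]))$. Its normalizing constant is at most $\ell+2$. Given $c_k'$, at most $|c_k'|$ values of $c_k$ put $c_k+c_k'$ outside the interval, each at distance at most $|c_k'|$. Therefore
$$H(c_k+c_k')\le\log(\ell+2)+\mathbb E[(c_k')^2]/\ell=\log\ell+o(1).$$
Adding the differential entropy of the position within the cell proves (16) and its conditional version. ∎
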